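# Optimal Dynamic Regret of Distributed Online Multiple Frank-Wolfe Optimization Under Rough Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic regret bounds for online Frank-Wolfe methods are stated in terms of the function variation $H_T$, which does not distinguish losses that travel from losses that only fluctuate. This paper determines the optimal regret when the drift is described at every time scale. Suppose that smooth convex losses move by at most $\omega(\tau)$ in $\tau$ rounds, that only the current loss can be queried, and that each agent makes $K$ linear oracle calls per round. We show that the dimension-free minimax average regret has order
$$\omega(1)+\inf_{m\ge1}\Big\{\omega(m^2/K)+\sqrt{\omega(m/K)/m}\Big\}.$$
A gossip algorithm attains this rate over time-varying directed networks. The lower bound allows randomization, unlimited communication and gradient queries outside the constraint set. For losses of quadratic variation $V$ and $K=1$, the optimal regret is $\Theta(T^{7/10}V^{3/10})$, whereas the best bound in terms of $H_T$ gives $\mathcal O(T^{3/4}V^{1/4})$.

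## I. Introduction

Online convex optimization models decisions that must be taken before their cost is known. In its distributed form, $n$ agents share a convex compact set $X\subset\mathbb R^d$. In round $t$, agent $i$ chooses $x_{i,t}\in X$ and then gains access to a private convex loss $f_{i,t}$. With $F_t=\sum_i f_{i,t}$, its dynamic regret is
$$\mathbf{Regret}_d^i(T)=\sum_{t=1}^T\Big[F_t(x_{i,t})-\min_X F_t\Big].$$
When projecting onto $X$ is expensive, Frank-Wolfe (FW) methods use only a *linear oracle*, which maps $q$ to a point of $\arg\min_{x\in X}\langle q,x\rangle$.

Let $D(s,t)=\max_i\max_{x\in X}|f_{i,s}(x)-f_{i,t}(x)|$. The usual measure of drift is the function variation $H_T=\sum_{t<T}D(t,t+1)$. We also use the variation at lag $\tau$ and the $p$-variation,
$$H_T(\tau)=\sum_{t=1}^T\ \max_{s\in[T],\,|s-t|\le\tau}D(s,t),\qquad V_p=\max_{t_0<t_1<\cdots}\sum_j D(t_j,t_{j+1})^p .$$
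Thus $V_1=H_T\le H_T(1)$. Also $H_T\le\sqrt{TV_2}$, and this order is attained when two losses alternate.

**Table I.** Projection-free dynamic regret for smooth convex losses ($D_T$ is the gradient variation).

| Reference | Setting | Calls per round | Regret | When $V_2=\mathcal O(1)$ |
|---|---|---|---|---|
| Kalhan et al. [3] | Centralized | $\sqrt T$ | $\mathcal O(\sqrt T+H_T)$ | $T^{1/2}$ |
| Wan et al. [4] | Centralized | $1$ | $\mathcal O(\sqrt{T(1+H_T)})$ | $T^{3/4}$ |
| Zhang et al. [5] | Distributed | $1$ | $\mathcal O(\sqrt{T(1+H_T)}+D_T)$ | $T^{3/4}+D_T$ |
| Zhang et al. [1] | Distributed | $K$ | $\mathcal O(1+T/K+H_T)$ | $T/K+T^{1/2}$ |
| **This work** | Distributed | $K$ | Minimax for every profile $\omega$ | $T^{7/10}K^{-3/10}$ for $K\le T^{1/4}$ |

### A. Related Work

Function variation was introduced by Besbes et al. [2], and Table I lists FW bounds that use it. Our starting point is the distributed online multiple Frank-Wolfe (DOMFW) algorithm of Zhang, Shi, Zhang and Yuan [1], which reduces regret by taking $K$ steps on each loss. Chen et al. [6] studied other norms of consecutive differences, and Huang and Wang [7] measured drift across windows. Both treat stochastic problems with no restriction on access to $X$.

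Freund and Grigas [8] found that the FW guarantee accumulates the errors of an inexact first-order oracle. Devolder et al. [9] showed how to trade acceleration against such accumulation in projected methods. Our algorithm combines their idea with the conditional gradient sliding of Lan and Zhou [10]. Li et al. [11] brought sliding to networks for offline problems.

Sinha [12], Aggarwal [13] and Weibel et al. [14] recently proved $\Omega(T^{3/4})$ lower bounds on static regret with a linear oracle. Our hard set is a path of vertices that the oracle discloses one at a time. A path construction already appears in [12], and we claim no novelty for that mechanism. We hide directions from randomized algorithms in the standard way, as in [15].

### B. Motivations and Challenges

Suppose consecutive losses differ by $h$. After $\tau$ rounds they may have moved by $h\tau$, by $h\sqrt\tau$ as a random walk does, or by only $h$. These three cases have the same $H_T$, so [1] prescribes $K\approx1/h$ inner iterations for all of them. How much regret do $K$ inner iterations really leave when the drift is rough, that is, when most of its increments cancel?

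There are two difficulties.

- A perturbation of size $h$ can change a gradient by $\sqrt h$, and the FW direction reacts to it. A sharper analysis of the FW step is therefore not enough (Section IV).
- For linear losses, one agent with one call per round already has regret $\mathcal O(1+H_T)$. A hard instance must use curvature to conceal an improvement much larger than its change per round, and it must obey the drift restriction at all lags.

### C. Contributions

(i) We give a distributed online sliding Frank-Wolfe (DOSFW) algorithm whose regret depends on the drift at two lags, $m/K$ and $m^2/K$. The network enters only through a term that is exponentially small in $m$.

(ii) We prove a matching lower bound for every concave drift profile and every $K$. The new ingredient is a family of smooth losses that change slowly on $X$, yet reveal no unseen direction even when queried outside $X$.

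(iii) We deduce the minimax regret under bounded $p$-variation for all $p\ge1$. It has three regimes in $K$. For $K=1$ and every $p>1$, it improves polynomially on the bound implied by [4].

### D. Organization and Notations

Section II states the model and the algorithm. Section III proves the bounds, Section IV gives an example, and Section V concludes. The lemmas are proved in the appendices.

**Notation:** $\|\cdot\|$ is the Euclidean norm, $\|f\|_X=\max_X|f|$, $[T]=\{1,\dots,T\}$ and $z_+=\max\{z,0\}$. We write $\Delta(f,x)=f(x)-\min_Xf$, so that $|\Delta(f,x)-\Delta(g,x)|\le2\|f-g\|_X$ for $x\in X$.

## II. Problem Formulation

### A. The Optimization Problem and Assumptions

The first two assumptions are those of [1].

**Assumption 1.** The weight matrix $A_t$ of round $t$ is doubly stochastic, has positive diagonal and defines a strongly connected graph. Its positive entries are at least $\zeta>0$.

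**Assumption 2.** The set $X$ has diameter at most $M$. Each loss is convex, and on $X$ its gradient is $G$-Lipschitz and has norm at most $L$.

A *profile* is a concave nondecreasing function $\omega$ on $[0,\infty)$ with $0<\omega(1)\le1$ and $\omega(\tau)=\tau\omega(1)$ for $\tau\le1$. Concavity gives
$$\omega(\tau)\ge\omega(\tau')\min\{1,\tau/\tau'\}\qquad(\tau,\tau'>0).\tag{1}$$

**Assumption 3.** For a given profile, $H_T(\tau)\le T\omega(\tau)$ for all integers $\tau\ge1$.

A *$K$-slot algorithm* starts from a common point $x_0\in X$ and learns about $X$ only from the linear oracle. In each round the agents first commit to feasible decisions, and $K$ slots follow. In each slot every agent makes at most one oracle call, and these calls are simultaneous. Between calls, the agents may communicate and query values and gradients of the **current** losses. Memory, computation and randomization are unrestricted. DOMFW with $K$ inner iterations is such an algorithm.

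### B. Algorithm DOSFW

Number the slots consecutively across rounds and divide them into *stages* of $3m$ slots. A stage may be shorter or longer than a round. A gossip step replaces the vector of agent $i$ by the combination of all agents' vectors with weights $[A_t]_{ij}$, where $t$ is the current round.

**Algorithm 1 (DOSFW).** Choose an integer $m\ge2$ and $\alpha\in(0,1]$. Set $x_{i,1}=x_i^0=z_i^0=x_0$. In stage $k$, agent $i$ proceeds as follows.

1. At the start of the stage, evaluate the gradient of the current loss at $y_i^k=(1-\alpha)x_i^{k-1}+\alpha z_i^{k-1}$.
2. ($m$ slots.) Apply $m$ gossip steps to these gradients, obtaining $g_i^k$.
3. ($m$ slots.) Let $\phi_i(w)=\langle g_i^k,w\rangle+\frac{\alpha G}2\|w-z_i^{k-1}\|^2$ and $w^0=z_i^{k-1}$. For $s=0,\dots,m-1$, let $v^s$ be the oracle's answer to $\nabla\phi_i(w^s)$, and set $w^{s+1}=w^s+\frac2{s+2}(v^s-w^s)$. Keep the $w^s$ with the smallest gap $\gamma_s=\langle\nabla\phi_i(w^s),w^s-v^s\rangle$.
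4. ($m$ slots.) Apply $m$ gossip steps to the kept points, obtaining $z_i^k$. Set $x_i^k=(1-\alpha)x_i^{k-1}+\alpha z_i^k$.

Throughout stage $k$ the agent *holds* $x_i^{k-1}$. Its decision $x_{i,t+1}$ is the mean of the points held in the $K$ slots of round $t$.

Each slot uses one oracle call or one gossip step, so DOSFW stays within the budget of DOMFW.

## III. The Convergence Analysis

### A. Preliminaries

Let $\sigma=1-\zeta/(4n^2)$. By [16, Corollary 1], every entry of a product of $m$ matrices satisfying Assumption 1 is within $\sigma^{m-2}$ of $1/n$. Put $\kappa=n\sigma^{m-2}$, and define
$$P(m)=\omega(m^2/K),\qquad Q(m)=\sqrt{\omega(m/K)/m},\qquad \mathcal E=\omega(1)+\inf_{m\in\mathbb Z_+}\{P(m)+Q(m)\}.$$
Here $\mathbb Z_+$ denotes the positive integers. The function $P$ is nondecreasing. The function $Q$ is nonincreasing and equals $\sqrt{\omega(1)/K}$ on $[1,K]$.

**Lemma 1 (Critical scale).** There is a least integer $m_*\ge2$ with $P(m_*)\ge Q(m_*)$. With $Q_*=Q(m_*)$,
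$$P(m_*)\le6Q_*,\qquad m_*^{-2}\le Q_*\le1,\qquad \omega(1)+Q_*\le\mathcal E\le\omega(1)+7Q_* .$$

*Proof:* See Appendix A.

### B. Main Convergence Results

Let $x^k,y^k,z^k$ denote network averages. Let $\Psi_k=F_t/n$, where $t$ is the round in which stage $k$ starts.

**Lemma 2 (One stage).** Under Assumptions 1 and 2, $\|x_i^k-x^k\|\le\kappa M$. Moreover, for every $u\in X$,
$$\Psi_k(x^k)\le(1-\alpha)\Psi_k(x^{k-1})+\alpha\Psi_k(u)+\frac{\alpha^2G}2\big(\|z^{k-1}-u\|^2-\|z^k-u\|^2\big)+\alpha\eta,$$
where $\eta=8\alpha GM^2/m+\kappa M(L+2GM)$.

*Proof:* See Appendix B.

**Theorem 1.** Under Assumptions 1–3, with $B=LM+GM^2$, every agent running DOSFW satisfies
$$\frac{\mathbf{Regret}_d^i(T)}{nT}\le2\omega(1)+36\,\omega\Big(\frac{m^2}K\Big)+\frac{24}\alpha\,\omega\Big(\frac mK\Big)+\frac{9\alpha GM^2}m+B\Big(2\kappa+\frac1T+\frac{3m}{\alpha KT}\Big).\tag{2}$$

*Proof:* For a slot $s\in[KT]$ in round $t$, let $\Phi_s=F_t/n$. Define
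$$o_s(l)=\max\{\|\Phi_s-\Phi_{s'}\|_X:\ s'\in[KT],\ |s-s'|\le l\}.$$
For every integer $l\ge1$,
$$\sum_s o_s(l)\le2KT\,\omega(l/K).\tag{3}$$
Indeed, if $l\le K$, each boundary between rounds affects $2l$ slots, so the sum is at most $2lH_T\le2lT\omega(1)$. If $l>K$, the sum is at most $KH_T(\lceil l/K\rceil)$, and (1) applies.

Let $S=\lfloor KT/(3m)\rfloor$, $\Psi_0=\Psi_1$ and $\Delta_k=\Delta(\Psi_k,x^k)$, so $\Delta_0\le LM$. Group the stages into epochs of $m$ stages. Let $u_k$ minimize over $X$ the first sampled loss of the epoch containing stage $k$.

Apply Lemma 2 with $u=u_k$, subtract $\min_X\Psi_k$, and use
$$\Delta(\Psi_k,x^{k-1})\le\Delta_{k-1}+2\|\Psi_k-\Psi_{k-1}\|_X.$$
The squared distances telescope within each epoch. Summing over $k$ gives
$$\sum_{k=0}^S\Delta_k\le\frac{LM}\alpha+\frac2\alpha\sum_{k=2}^S\|\Psi_k-\Psi_{k-1}\|_X+\sum_{k=1}^S\Delta(\Psi_k,u_k)+\frac{\alpha GM^2}2\Big(\frac Sm+1\Big)+S\eta .$$

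For each slot $s$ of stage $k-1$, we have $\|\Psi_k-\Psi_{k-1}\|_X\le2o_s(3m)$. For each slot $s$ of stage $k$, we have $\Delta(\Psi_k,u_k)\le4o_s(3m^2)$. Averaging these over the slots of a stage and applying (3) and (1), we obtain
$$\frac{3m}{KT}\sum_{k=0}^S\Delta_k\le\frac{3mB}{\alpha KT}+\frac{24}\alpha\omega\Big(\frac mK\Big)+24\,\omega\Big(\frac{m^2}K\Big)+\frac{\alpha GM^2}{2m}+\eta.\tag{4}$$

In a slot $s$ of stage $k+1$, agent $i$ holds $x_i^k$. Since $6m\le3m^2$,
$$\Delta(\Phi_s,x_i^k)\le\Delta_k+2o_s(3m^2)+\kappa LM .$$
By convexity, $\Delta(F_{t+1}/n,x_{i,t+1})$ is at most $2D(t,t+1)$ plus the mean of these quantities over the slots of round $t$. The first round contributes at most $LM$. Using (3) once more,
$$\frac{\mathbf{Regret}_d^i(T)}{nT}\le\frac{LM}T+2\omega(1)+12\,\omega\Big(\frac{m^2}K\Big)+\kappa LM+\frac{3m}{KT}\sum_{k=0}^S\Delta_k .$$
Substituting (4) yields (2). $\square$

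### C. The Matching Lower Bound

From now on we normalize $M=2$ and $L=G=1$. An algorithm has *query bound* $W\ge2$ if it makes at most $W$ value or gradient queries, all at points of norm at most $W$. These points need not lie in $X$. Only the dimension of the hard instance will depend on $W$.

Fix an integer $m\ge\max\{K,2\}$ and $0<\varepsilon\le1/(6\sqrt m)$. Put
$$N=m^2,\qquad\rho=1-1/N,\qquad J=m+KT+N,\qquad r=\min\{\varepsilon^2,\,1/(24J)\}.$$
Let $e_1,e_1',\dots,e_J,e_J'$ be orthonormal, and say that $e_j$ and $e_j'$ have *index* $j$. Define
$$v_j=e_j+\frac1m\sum_{i\le j}\rho^{\,j-i}e_i',\qquad X=\operatorname{conv}\big(\{v_1,\dots,v_J\}\cup\{x:\|x\|\le r\}\big),\qquad x_0=0 .$$

Let $\theta(i)=\rho^i(1-i/N)_+$ for $i\ge0$. For $m\le k\le m+KT$ and $k+m\le s<k+2m$, Appendix C constructs a vector $a_k$ using only indices $\le k$, and a vector $c_{k,s}$ using only indices $>s$, such that
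$$\begin{aligned}\langle a_k,v_j\rangle&=\rho^{\,j-k}\,\mathbf 1_{j>k},&\|a_k\|^2&\le5m,\\ \langle c_{k,s},v_j\rangle&=\theta(j-k)\,\mathbf 1_{j>s},&\|c_{k,s}\|^2&\le6m.\end{aligned}\tag{5}$$

For $\lambda>0$, define the smoothed positive part
$$\chi_\lambda(z)=\begin{cases}0,&z\le\lambda,\\(z-\lambda)^2/(2\lambda),&\lambda\le z\le2\lambda,\\z-3\lambda/2,&z\ge2\lambda.\end{cases}$$
The hard losses are
$$f^{(k)}(x)=-\varepsilon\langle a_k,x\rangle+\frac1m\sum_{s=k+m}^{k+2m-1}\Bigg[\sum_{j=k+1}^{s}\chi_{\varepsilon^2}\big(\varepsilon\theta(j-k)\langle e_j,x\rangle\big)+\chi_{6m\varepsilon^2}\big(\varepsilon\langle c_{k,s},x\rangle\big)\Bigg].\tag{6}$$

The linear term makes the next undisclosed vertex look attractive. The $\chi$ terms withdraw that gain from nearby vertices and leave it at vertices about $N$ steps ahead. Each $\chi$ term vanishes on queries that are nearly orthogonal to its direction.

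**Lemma 3 (Hard losses).**

(a) The set $X$ has diameter at most $2$. Each $f^{(k)}$ is convex and $1$-Lipschitz on $\mathbb R^d$, with $1$-Lipschitz gradient.

(b) For $l\ge1$ and $k+l\le m+KT$,
$$\|f^{(k+l)}-f^{(k)}\|_X\le4\varepsilon\min\{1,l/m^2\}+16m\varepsilon^2\min\{1,l/m\}.$$

(c) If $x\in X$ and $\langle e_j,x\rangle\le r$ for all $j>k$, then $\Delta(f^{(k)},x)\ge\varepsilon/8$.

*Proof:* See Appendix C.

**Lemma 4 (One index per slot).** Let $f_{i,t}=f^{(k_t)}$ for all $i$, where $k_t=m+(t-1)K$. There are a dimension $d$ and a distribution of the vectors $e_j,e_j'$ with the following property. For every $K$-slot algorithm with query bound $W$, with probability at least $1/2$,
$$\langle e_j,x_{i,t}\rangle\le r\qquad\text{for all } i,\ t \text{ and } j>k_t.$$

*Proof:* See Appendix D.

**Theorem 2.** For all $n,T,K,W$ and every profile $\omega$, there is a dimension $d$ in which the following holds. For every randomized $K$-slot algorithm with query bound $W$ and unlimited communication, and every agent $i$, some instance satisfies Assumption 2, has $D(s,t)\le\omega(|s-t|)$ for all $s,t$, and forces
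$$\mathbb E\,\mathbf{Regret}_d^i(T)\ge nT\mathcal E/2000 .$$

*Proof:* Take $m=\max\{m_*,K\}$ and $\varepsilon=Q_*/16$. Since $Q$ is constant on $[1,K]$, we have $Q(m)=Q_*\le P(m)$. By Lemma 1,
$$mQ_*^2=\omega(m/K)\le\max\{\omega(1),P(m_*)\}\le6,$$
so $\varepsilon\le1/(6\sqrt m)$, as required.

Use the losses of Lemma 4. Lemma 3(b) with $l=K\tau$, followed by (1), gives
$$D(t,t+\tau)\le\frac14\,\omega\Big(\frac{m^2}K\Big)\min\Big\{1,\frac{K\tau}{m^2}\Big\}+\frac1{16}\,\omega\Big(\frac mK\Big)\min\Big\{1,\frac{K\tau}m\Big\}\le\omega(\tau).$$
Regret is nonnegative, so Lemmas 3(c) and 4 give expected regret at least $nT\varepsilon/16=nTQ_*/256$.

As a second instance, let $X$ be the segment $[-1,1]$. Give all agents the loss $\pm\omega(1)x/2$, with an independent fair sign in each round. Then $D(s,t)\le\omega(1)$, and the expected regret is $nT\omega(1)/2$.

Since $\mathcal E\le\omega(1)+7Q_*$, one of the two bounds is at least $nT\mathcal E/2000$. Some realization of the corresponding random instance attains it. $\square$

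### D. Discussions

**Corollary 1.** Let Assumptions 1–3 hold, with $T\ge2$ and $\omega(T)\ge1$. For $m=m_*$ and $\alpha=\min\{1,m_*Q_*\}$, DOSFW satisfies
$$\mathbf{Regret}_d^i(T)\le C\,nT\big(\mathcal E+n\sigma^{1/\sqrt{\mathcal E}-2}\big),$$
where $C$ is universal. Without the condition $\omega(T)\ge1$, the same bound holds for all sufficiently large $T$.

*Proof:* We have $\alpha/m\le Q_*$ and $\omega(m/K)/\alpha\le\max\{P(m_*),Q_*\}\le6Q_*$. Lemma 1 also gives $m_*\ge1/\sqrt{\mathcal E}$, which bounds $\kappa$.

The last two terms of (2) vanish as $T\to\infty$. If $\omega(T)\ge1$, then $P(KT)\ge1\ge Q(KT)$, so $m\le KT$. Now (1) gives $1/T\le\omega(1)$ and $m/(KT)\le\omega(m/K)$. Both terms are therefore $\mathcal O(\mathcal E)$. $\square$

For fixed $n$ and $\zeta$, the network term is $\mathcal O(\mathcal E)$, and it is $o(\mathcal E)$ as $\mathcal E\to0$. Hence the minimax regret, with the worst case taken over all dimensions, is $\Theta(nT\mathcal E)$.

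**Corollary 2.** Fix $n$ and $\zeta$. For $p\ge1$ and $1\le V\le T/2$, the minimax regret of $K$-slot algorithms over losses with $V_p\le V$ has order
$$\begin{cases}T\,\big(V/(KT)\big)^{\frac{p+1}{p(p+3)}},&K\le(T/V)^{\frac1{p+2}},\\[3pt] T\,(V/T)^{\frac1{2p}}K^{-1/2},&(T/V)^{\frac1{p+2}}\le K\le(T/V)^{\frac1p},\\[3pt] T\,(V/T)^{\frac1p},&K\ge(T/V)^{\frac1p}.\end{cases}$$

*Proof:* Let $\omega(\tau)=(\tau V/T)^{1/p}$ for $\tau\ge1$. The instance of Theorem 2 then has $V_p\le V$.

Conversely, suppose $V_p\le V$. Split the terms of $H_T(\tau)$ by the residue of $t$ modulo $2\tau$. Within one class the time intervals have disjoint interiors, so the $p$-th powers of the terms sum to at most $V$. Hölder's inequality gives $H_T(\tau)\le2^{1/p}T\omega(\tau)$. Corollary 1 applies to the profile $2^{1/p}\omega$, whose value of $\mathcal E$ is at most twice that of $\omega$.

It remains to evaluate $\mathcal E$. Put $\nu=V/(KT)$. For $m\ge K$,
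$$P(m)=(\nu m^2)^{1/p},\qquad Q(m)^2=(\nu m)^{1/p}/m.$$
In the first regime, $P$ and $Q$ meet at $m=\nu^{-1/(p+3)}\ge K$. Their common value is $\nu^{(p+1)/(p(p+3))}\ge\omega(1)$, and rounding $m$ costs a constant factor. In the other two regimes $P(K)\ge Q(K)$, so $m_*\le\max\{K,2\}$ and $\mathcal E=\Theta\big(\omega(1)+\sqrt{\omega(1)/K}\big)$. $\square$

**Remark 1 (Comparison).** For $p=K=1$, Corollary 2 agrees with the upper bound of [4]. For $K=1$ and general $p$, that bound gives $T(V/T)^{1/(2p)}$. The optimal exponent of $V/T$ is larger by the factor $2(p+1)/(p+3)$.

**Remark 2 (Past losses).** The restriction to the current loss matters. Suppose a single agent with $K=1$ may keep querying an old loss. It can freeze a loss every $\tau$ rounds, run FW on it for $\tau$ rounds, and play the result during the next $\tau$ rounds. Its regret is $\mathcal O(\tau+H_T(2\tau)+T/\tau)$, which is $\mathcal O(T^{2/3})$ when $V_2\le1$ and $\tau=\lceil T^{1/3}\rceil$. By Corollary 2, remembering all past values and gradients cannot replace this access.

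**Remark 3 (Limitations).** The tuning in Corollary 1 uses $\omega$, and we do not give a parameter-free version. The lower bound needs high dimension and does not exclude better rates for fixed $d$.

### E. The Trade-off Between Regret and Inner Iterations

Table II takes $V_2\le1$ and $K=T^\gamma$. Reaching the smallest possible regret, $\sqrt T$, requires $K$ of order $\sqrt T$, so the prescription of [1] is optimal at that end. For every $\gamma<1/2$, its guarantee can be improved polynomially. For $\gamma<1/4$, the optimal stage lasts many rounds, and DOSFW leaves most losses unqueried.

**Table II.** Regret for $V_2\le1$ with $T^{1+\gamma}$ oracle calls per agent.

| $\gamma$ | $0$ | $0.1$ | $0.25$ | $0.4$ | $\ge0.5$ |
|---|---|---|---|---|---|
| Bound of [1] | $T$ | $T^{0.9}$ | $T^{0.75}$ | $T^{0.6}$ | $T^{0.5}$ |
| Minimax regret | $T^{0.7}$ | $T^{0.67}$ | $T^{0.625}$ | $T^{0.55}$ | $T^{0.5}$ |

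## IV. An Example

We show that the one-step FW method cannot exploit cancellation, whatever deterministic step-size rule it uses. Let $n=K=1$ and $0<\varepsilon\le1/4$. On the triangle $X=\{(a,b):|b|\le a\le1\}$, consider
$$f_\pm(a,b)=\varepsilon a+\frac{b^2}4\pm\int_0^b\big(2\varepsilon-|z|/2\big)_+\,dz .$$
Both losses satisfy Assumption 2, and they differ by at most $h=8\varepsilon^2$.

Start on the edge $a=1$. In each round, choose the loss whose sign agrees with the current $b$. Then $|\partial_bf_\pm|\ge2\varepsilon$ at the current point, so the oracle returns one of $(1,\pm1)$. The iterate never leaves the edge. Its loss is at least $\varepsilon$, while $f_\pm(0,0)=0$.

The average regret is therefore at least $\sqrt{h/8}$ for every $T$. The sequence has profile $h\min\{\tau,1\}$, for which $\mathcal E\le2h$. By Corollary 1, DOSFW has long-run average regret $\mathcal O(h)$ on it.

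## V. Conclusions

We have determined, up to constants, the dynamic regret that $K$ linear oracle calls per round can guarantee for every concave drift profile. The answer depends on the drift at two lags, so it cannot be read from $H_T$ alone. Adapting to an unknown profile without losing logarithmic factors, and finding the rates in fixed dimension, remain open.

## Appendix A: Proof of Lemma 1

If $\omega$ is unbounded, then $P(m)\to\infty$. Otherwise $Q(m)\to0$, while $P$ is positive and nondecreasing. Hence $m_*$ exists.

We have $P(m_*-1)\le Q(m_*-1)$, either by minimality or because $P(1)=Q(1)^2$ and $Q(1)\le1$. Since $m_*\le2(m_*-1)$, (1) gives
$$P(m_*)\le4P(m_*-1)\le4Q(m_*-1)\le4\sqrt2\,Q_*\le6Q_*.$$
Next, $Q_*\le P(m_*)\le m_*\omega(m_*/K)=m_*^2Q_*^2$, so $Q_*\ge m_*^{-2}$.

Finally, $Q(m)\ge Q_*$ for $m\le m_*$, and $P(m)\ge Q_*$ for $m\ge m_*$. Thus $Q_*\le\inf(P+Q)\le7Q_*$. $\square$

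## Appendix B: Proof of Lemma 2

*Inner loop.* We use the standard gap argument [17]. Let $C_0=\alpha GM^2$ and $\delta_s=\Delta(\phi_i,w^s)\le\gamma_s$. Smoothness gives
$$\delta_{s+1}\le\delta_s-\frac{2\gamma_s}{s+2}+\frac{2C_0}{(s+2)^2}.$$
By induction, $\delta_s\le2C_0/(s+2)$ for $s\ge1$. Summing from $s_0=\lfloor m/2\rfloor$ to $m-1$ yields
$$\frac m{m+1}\min_s\gamma_s\le\frac{4C_0}{s_0+1}\le\frac{8C_0}{m+1}.$$
So the kept point has gap at most $8C_0/m$.

*Consensus.* Gossip preserves averages and feasibility, and it gives $\|z_i^k-z^k\|\le\kappa M$. The same bound follows for $x_i^k$ and $y_i^k$ by induction. With $g=\nabla\Psi_k(y^k)$, we therefore have $\|g_i^k-g\|\le\kappa(L+GM)$. Consequently each kept point $w$ satisfies
$$\langle g+\alpha G(w-z^{k-1}),\,w-u\rangle\le\eta\qquad\text{for all }u\in X .$$
The left side is convex in $w$, so the inequality also holds for the average $w=z^k$. Equivalently,
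$$\langle g,z^k-u\rangle+\frac{\alpha G}2\|z^k-z^{k-1}\|^2\le\frac{\alpha G}2\big(\|z^{k-1}-u\|^2-\|z^k-u\|^2\big)+\eta.\tag{7}$$

*Descent.* Since $x^k-y^k=\alpha(z^k-z^{k-1})$, smoothness and then convexity give
$$\begin{aligned}\Psi_k(x^k)&\le\Psi_k(y^k)+\langle g,x^k-y^k\rangle+\frac{\alpha^2G}2\|z^k-z^{k-1}\|^2\\&\le(1-\alpha)\Psi_k(x^{k-1})+\alpha\Psi_k(u)+\alpha\Big[\langle g,z^k-u\rangle+\frac{\alpha G}2\|z^k-z^{k-1}\|^2\Big].\end{aligned}$$
Inserting (7) proves the lemma. $\square$

## Appendix C: Proof of (5) and Lemma 3

*Construction of the vectors.* For sequences $\beta,\pi$ with $\beta_0=0$, put
$$\Lambda(\beta,\pi)=m\sum_{j=1}^J(\beta_j-\rho\beta_{j-1})e_j'+\sum_{j=1}^J\pi_je_j .$$
Telescoping shows that $\langle\Lambda(\beta,\pi),v_j\rangle=\beta_j+\pi_j$.

For $a_k$, take $\beta_j=-\pi_j=(1-(k-j)/m)_+$ when $j\le k$, and $\beta_j=\rho^{\,j-k}$, $\pi_j=0$ when $j>k$. Only the indices $k-m<j\le k$ occur. The coefficients of $e_j'$ and $e_j$ are at most $2$ and $1$ in absolute value. Hence $\|a_k\|^2\le5m$.

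For $c_{k,s}$, let $\nu_j=\min\{1,(j-s)_+/m\}$. For $j>s$ take $\beta_j=\nu_j\theta(j-k)$ and $\pi_j=(1-\nu_j)\theta(j-k)$, and set both to zero otherwise. For $j>s$,
$$\beta_j-\rho\beta_{j-1}=\nu_j\big[\theta(j-k)-\rho\theta(j-k-1)\big]+\rho\,\theta(j-k-1)(\nu_j-\nu_{j-1}).$$
The bracket has absolute value at most $1/N$ and vanishes for $j>k+N$. So the coefficient of $e_j'$ is at most $2$ in absolute value for $m$ indices, at most $1/m$ for at most $N$ further indices, and zero otherwise. At most $m$ coefficients of the $e_j$ are nonzero, and each is at most $1$. Thus $\|c_{k,s}\|^2\le5m+1\le6m$.

*(a)* We have $\|v_j\|^2\le1+1/(N(1-\rho^2))\le2$ and $\langle v_i,v_j\rangle\ge0$. Together with $r\le1/24$, this bounds the diameter by $2$.

Each bracket in (6) is a sum of terms $\chi_\lambda(\langle y,x\rangle)$ whose vectors $y$ are mutually orthogonal and satisfy $\|y\|^2\le\lambda$. The derivative $\chi_\lambda'$ is nondecreasing, takes values in $[0,1]$ and is $(1/\lambda)$-Lipschitz. So each bracket is convex, with a $1$-Lipschitz gradient of norm at most $\varepsilon\sqrt{8m}$. Finally, $\varepsilon(\sqrt{5m}+\sqrt{8m})\le1$.

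*(b)* First let $x=\sum_j\mu_jv_j$, with $\mu_j\ge0$ and $\sum_j\mu_j\le1$. By (5), the arguments of $\chi$ in each bracket are nonnegative and sum to $\varepsilon\sum_{j>k}\theta(j-k)\mu_j$.

Let $R_{k,s}$ be that bracket with every $\chi_\lambda(z)$ replaced by $z-\chi_\lambda(z)$. Let $R_k$ be the mean of $R_{k,s}$ over $s$. Then
$$f^{(k)}(x)=-\varepsilon\sum_j\varphi(j-k)\mu_j-R_k,\qquad\varphi(i)=\rho^i\min\{1,i_+/N\}.\tag{8}$$
Both $\theta$ and $\varphi$ take values in $[0,1]$ and have increments of absolute value at most $2/N$. Hence the first term of (8) changes by at most $2\varepsilon\min\{1,l/N\}$ when $k$ increases by $l$.

The function $z-\chi_\lambda(z)$ is $1$-Lipschitz and lies in $[0,3\lambda/2]$ for $z\ge0$. Therefore
$$0\le R_{k,s}\le12m\varepsilon^2,\qquad|R_{k+1,s}-R_{k,s}|\le\tfrac32\varepsilon^2+2\varepsilon/N .$$
The second bound accounts for the loss of the term $j=k+1$ and for the shift of $\theta$. The averaging windows for $k$ and $k+1$ differ by the exchange of one element, so $|R_{k+1}-R_k|\le14\varepsilon^2+2\varepsilon/N$.

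Sum this estimate if $l\le m$, and use $0\le R_k\le12m\varepsilon^2$ if $l>m$. In both cases,
$$|f^{(k+l)}(x)-f^{(k)}(x)|\le4\varepsilon\min\{1,l/N\}+14\varepsilon^2\min\{l,m\}.$$
Every point of $X$ is within distance $r\le\varepsilon^2$ of such an $x$. By (a), this adds at most $2\varepsilon^2$.

*(c)* Write $x=\sum_j\mu_jv_j+z$, with $\mu$ as above and $\|z\|\le r$. The hypothesis gives $\mu_j\le2r$ for $j>k$. Since $\chi_\lambda\ge0$,
$$f^{(k)}(x)\ge-\varepsilon\langle a_k,x\rangle\ge-\varepsilon\big(2Jr+\sqrt{5m}\,r\big)\ge-3\varepsilon Jr\ge-\varepsilon/8 .$$
By (8), $f^{(k)}(v_{k+N})\le-\varepsilon\rho^N\le-\varepsilon/4$. $\square$

## Appendix D: Proof of Lemma 4

Let $d=2Jd_0$. Give each of the $2J$ vectors its own block of $d_0$ coordinates, filled with independent signs $\pm d_0^{-1/2}$. On a query $q\ne0$, the oracle returns the first minimizer in the list $-rq/\|q\|,v_1,\dots,v_J$. On $q=0$ it returns $0$.

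Put $\xi=r/(9m^3JW)$. Call $q$ *$\ell$-blind* if $|\langle q,e_j\rangle|$ and $|\langle q,e_j'\rangle|$ are at most $\xi\|q\|$ for all $j>\ell$. The *level* of a run is $m$ plus the number of slots whose oracle calls have been answered. The decisions of round $t$ are made at level $k_t$, and its queries at levels between $k_t$ and $k_t+K$.

*Oracle calls.* Let $q$ be an $\ell$-blind unit vector, and put $b=\frac1m\sum_{i\le\ell}\rho^{\,\ell+1-i}\langle q,e_i'\rangle$. For $j>\ell$,
$$|\langle q,v_j\rangle-\rho^{\,j-\ell-1}b|\le(1+N/m)\xi\le2m\xi .$$
Suppose that $v_j$ is a minimizer for some $j\ge\ell+2$. Then $\langle q,v_j\rangle\le-r$, so $b\le-r/2$. It follows that
$$\langle q,v_j\rangle-\langle q,v_{\ell+1}\rangle\ge\frac r{2N}-4m\xi>0,$$
a contradiction. So the answer is unchanged if the list is cut after $v_{\ell+1}$.

*Loss queries.* Let $x$ be $\ell$-blind, with $\|x\|\le W$ and $k_t\le\ell\le k_t+K$. For $j>\ell$, we have $|\langle e_j,x\rangle|\le\xi W<\varepsilon$. Since $m\ge K$, every $c_{k_t,s}$ uses only indices $>\ell$. The coefficient bounds of Appendix C then give $|\langle c_{k_t,s},x\rangle|\le3J\xi W<\varepsilon$.

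The corresponding terms of (6) therefore vanish near $x$. The remaining terms use only indices $\le\ell$.

*Coupling.* Consider a modified run. At level $\ell$, it answers oracle calls from the list cut after $v_{\ell+1}$, and it answers loss queries from the remaining terms just described. Extend the algorithm arbitrarily, within its query bound, to any inconsistent answers.

In this run, each query or decision made at level $\ell$ depends only on the algorithm's randomness and on vectors of index $\le\ell$. There are at most $W+nT(K+1)$ queries and decisions. By Hoeffding's inequality, all of them are blind at their levels, except with probability at most
$$4J\big(W+nT(K+1)\big)\exp(-d_0\xi^2/2).$$
Choose $d_0$ so that this is at most $1/2$.

On the complementary event, the two preceding steps show by induction that the modified and true runs coincide. Every decision then lies in $X$ and has norm at most $2$. Hence $\langle e_j,x_{i,t}\rangle\le2\xi\le r$ for all $j>k_t$. $\square$
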